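\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\title{Symmetric factorization of the exact mobility matrix of rigid spheres:
fast algorithms and a conditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of a symmetric factorization $M\approx WW^T$ of the exact
mobility matrix of $n$ equal rigid spheres in unbounded three-dimensional Stokes
flow. All many-body and lubrication effects are retained. Costs are counted in
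exact arithmetic, up to factors polylogarithmic in $n$, the diameter of the
system, the inverse of the smallest gap and the inverse of the relative error. We
prove three results. First, if the clusters of spheres linked by gaps below a
fixed threshold have polylogarithmic size, then a rectangular factor can be built
and applied in nearly linear time. This condition holds with high probability for
hard spheres in equilibrium at any fixed fugacity. Second, for every
configuration, a square factor and the determinant can be computed in time
$n^{2\omega/3}$, where $\omega>2$ is any attainable exponent of matrix
multiplication. This factor and its approximate inverse are applied in time
$n^{4/3}$. Third, a single Brownian displacement of a suitable packing of about
$m^{3/2}$ spheres solves any given integer linear system with $m$ nonzeros whose
entries and inverse are polynomially bounded. A worst-case exponent below $4/3$
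would therefore solve such systems in subquadratic time.
\end{abstract}

\noindent\textbf{Key words.} Symmetric factorization, mobility matrix, Brownian
dynamics, Stokes flow, lubrication, fast algorithms, sparse linear systems.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A23, 65F05, 65Y20, 76D07

\section{Introduction}
This article concerns the cost of generating Brownian displacements of rigid
spheres with exact hydrodynamic interactions. The mobility matrix
$M\in\bbR^{6n\times6n}$ of $n$ spheres in a viscous fluid maps forces and torques
to linear and angular velocities. Up to a scalar, it is also the covariance of the
thermal displacements over a short time. Each step of a Brownian dynamics
simulation therefore needs the product of a Gaussian vector with a factor $W$
satisfying $WW^T\approx M$.

Ambikasaran, O'Neil and Singh~\cite{AOS} gave an $\cO(n\log^2n)$ symmetric
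factorization of hierarchically off-diagonal low-rank matrices, and applied it to
the Rotne--Prager--Yamakawa (RPY) approximation of $M$. For particles that fill a
volume their cost grows to $\cO(n^{7/3})$, and they closed with the problem of
factoring the mobility matrix in linear time. We take up that problem for the
exact matrix. The distinction matters in dense suspensions. For two spheres at gap
$\delta$, the variance of the relative displacement along the line of centers is
of order $\delta$, while the RPY tensor predicts order one. Moreover, the entries
of the exact matrix are not values of a kernel, since each depends on all the
spheres.

Most fast samplers treat approximate models. For the RPY tensor, Jiang, Liang and
Huang~\cite{JLH} combine polynomial approximation with the fast multipole method,
at a cost that grows with the condition number. Fiore et al.~\cite{PSE} remove this
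growth in periodic suspensions by splitting the tensor into two positive parts.
Fast samplers also exist for Stokesian dynamics~\cite{BB,FSD,Mangal}, which adds
pairwise lubrication terms to a truncated multipole model, and for rigid multiblob
models~\cite{Multiblob,Sprinkle}. Among convergent methods, Bao et al.~\cite{Bao}
generate Brownian displacements by boundary integrals in two dimensions. Broms,
Barnett and Tornberg~\cite{BBT1,BBT2,BTB} solve the deterministic problem with
fundamental solutions, resolving near contacts by image sources and, in two
dimensions, by two-body preconditioning. The scaling of these solvers is supported
mainly by experiment. We know of no earlier complexity bound for factoring the exact
matrix that is uniform over configurations and polylogarithmic in the gap, and of no
earlier superlinear lower bound.

We show that the cost is governed by the network of near contacts. Throughout, the
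spheres have unit radius, the fluid is unbounded and arithmetic is exact. The symbol
$\tO$ hides the logarithmic factors specified in Section~\ref{sec-notation}.
\begin{enumerate}
\item[(i)] Link two spheres when their gap is below $\gamma\le1$. If each connected
cluster has at most $k$ spheres, then a rectangular factor is built and applied in
$(k/\gamma)^{\cO(1)}\tO(n)$ operations (Theorem~\ref{thm-fast}). For hard spheres
in equilibrium at any fixed fugacity, however large, this is nearly linear with high
probability (Corollary~\ref{cor-gibbs}).
\item[(ii)] For every configuration, a square factor is built in
$\tO(n^{2\omega/3})$ operations and applied in $\tO(n^{4/3})$
(Theorem~\ref{thm-all}). With classical matrix multiplication the first bound is
$\tO(n^2)$.
\item[(iii)] Producing even one displacement in $\tO(n^\alpha)$ operations for
every configuration, with $\alpha<4/3$, would solve general polynomially
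conditioned sparse linear systems in subquadratic time (Theorem~\ref{thm-hard}).
\end{enumerate}
If matrix multiplication has exponent $2$, then the exponents in (ii) and (iii)
coincide. Table~\ref{tab} compares the costs.

\begin{table}[ht]
\centering
\caption{Cost of the first Brownian displacement in three dimensions.}
\label{tab}
\smallskip
\begin{tabular}{|l|l|l|c|}
\hline
 & Matrix & Configurations & Cost\\ \hline
Ambikasaran et al.~\cite{AOS} & RPY & volume filling & $\cO(n^{7/3})$\\ \hline
Jiang et al.~\cite{JLH} & RPY & condition number $\kappa$ & $\cO(\sqrt\kappa\,n)$\\ \hline
Fiore et al.~\cite{PSE} & RPY & periodic, fixed density & nearly linear\\ \hline
Corollary~\ref{cor-gibbs} & exact & equilibrium, with high probability & $\tO(n)$\\ \hline
Theorem~\ref{thm-all} & exact & all & $\tO(n^{2\omega/3})$\\ \hline
Corollary~\ref{cor-hard} & exact & worst case, conditional & exponent $\ge4/3$\\ \hline
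\end{tabular}
\end{table}

Section~\ref{sec-kernel} reduces the mobility matrix to a kernel matrix with
polylogarithmically many rows per sphere. Section~\ref{sec-factor} contains the two
factorization algorithms. Section~\ref{sec-hard} encodes linear systems in sphere
packings, and Section~\ref{sec-concl} lists limitations and open questions.

\section{Reduction of the mobility matrix to a kernel matrix}
\label{sec-kernel}
We first recall the variational definition of the mobility matrix and the solution
of the Stokes equations in a ball. We then combine them into a discretization that
resolves every gap.

\subsection{The mobility matrix}
\label{sec-notation}
Let $B_1,\dots,B_n$ be unit balls with centers $o_i$, midpoints
$o_{ij}=(o_i+o_j)/2$ and gaps $\delta_{ij}=|o_i-o_j|-2$. We assume
$\delta_{ij}\ge\delta$ and $|o_i|\le L$, where $0<\delta\le1/2$ and $L\ge2$. For a
tolerance $0<\varepsilon\le1/2$, put
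\[
N=\frac{nL}{\delta\varepsilon},\qquad \lambda=\log N .
\]
The letters $c,C$ denote positive absolute constants. A quantity is
\emph{polynomially bounded} if it is at most $N^C$, and $\tO(\cdot)$ hides a power
of $\lambda$. We write $X\approx_\varepsilon Y$ if
$(1-\varepsilon)Y\preceq X\preceq(1+\varepsilon)Y$. An error $C\varepsilon$ is as
good as $\varepsilon$, since the tolerance can be rescaled. Arithmetic operations,
square roots, comparisons and standard normal draws have unit cost.

The fluid has unit viscosity and occupies
$\mathcal F=\bbR^3\setminus\bigcup\overline B_i$. Let
\[
\cH=\{u\in L^6(\bbR^3)^3:\ \nabla u\in L^2,\ \dv u=0\},\qquad
\langle u,w\rangle=\int_{\bbR^3}\nabla u:\nabla w=2\int_{\bbR^3}e(u):e(w),
\]
where $e(u)$ is the symmetric gradient. The norm of $\cH$ is written $\|u\|$. A
vector $U=(V_i,\Omega_i)_i\in\bbR^{6n}$ defines rigid motions
$r_i(x)=V_i+\Omega_i\times(x-o_i)$. The resistance matrix $R$ and the mobility
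matrix $M$ are given by the principle of minimum dissipation~\cite{KK}:
\begin{equation}
\label{eq-R}
U^TRU=\min\{\|u\|^2:\ u\in\cH,\ u=r_i\text{ on }B_i\text{ for all }i\},
\qquad M=R^{-1}.
\end{equation}
The minimizer is a \emph{Stokes flow} in $\mathcal F$: it is divergence free, and its
Laplacian is the gradient of a pressure. Stokes flows are biharmonic, so they are
analytic and obey the usual interior derivative estimates.

Let $\psi_i$ be a quadratic polynomial with $\curl\psi_i=r_i$. Let $\chi_i$ be a
cutoff at scale $\delta$ that equals one near $\overline B_i$ and is supported
within $\delta/2$ of it. Testing~\eqref{eq-R} with $\curl\Psi_0$, where
$\Psi_0=\sum\chi_i\psi_i$, bounds $R$ from above. The Sobolev inequality gives
$|V_i|+|\Omega_i|\le C\|u\|$ and bounds it from below. Thus
\begin{equation}
\label{eq-bounds}
(c/n)\,I\preceq R\preceq C\delta^{-3}I .
\end{equation}

\subsection{The Stokes extension into a ball}
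For $w\in\cH$, let $\widehat w_i$ be the Stokes flow in $B_i$ that equals $w$ on
$\partial B_i$. Take $o_i=0$, and let $v$ be the componentwise harmonic extension of
this trace. Then
\begin{equation}
\label{eq-P}
\widehat w_i(z)=v(z)+\frac{1-|z|^2}{2}\int_0^1(\nabla\dv v)(sz)\,ds
=:\int_{\partial B_i}P(z,y)\,w(y)\,dS(y),
\end{equation}
where $P$ is obtained by inserting the Poisson kernel for $v$. To
verify~\eqref{eq-P}, note that $\dv v(0)=0$ because $w$ has no flux through the
sphere. The integral over $s$ is therefore $\nabla q$ for a harmonic $q$ with
$z\cdot\nabla q=\dv v$. Hence the middle expression is divergence free, and its
Laplacian is $-\nabla(q+2z\cdot\nabla q)$.

Choose finitely many \emph{nodes} $z$ inside each ball, and define
\[
\Lambda w=\big(\widehat w_i(z)\big)_{i,\,z\in B_i},\qquad
JU=\big(r_i(z)\big)_{i,\,z\in B_i},\qquad K=\Lambda\Lambda^* .
\]
The matrix $J$ is block diagonal. Let $G(x)=(I+xx^T/|x|^2)/(8\pi|x|)$ be the Oseen
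tensor. A smooth force density $\mu$ on the spheres is represented in $\cH$ by
$G*\mu$. For $z\in B_i$ and $z'\in B_j$ we therefore have
\begin{equation}
\label{eq-K}
K(z,z')=\iint P(z,y)G(y-y')P(z',y')^T\,dS(y')\,dS(y)
=\int_{\partial B_i}P(z,y)G(y-z')\,dS(y).
\end{equation}
The second equality holds because $P$ reproduces Stokes flows. When $i=j$ we also
use the continuity of the single layer potential. Reproducing once more gives
\begin{equation}
\label{eq-Koff}
K(z,z')=G(z-z')\qquad\text{if }i\ne j .
\end{equation}
So $K$ is a kernel matrix apart from its diagonal blocks, and no nearly singular
integral between two spheres has to be evaluated.

\subsection{A discretization that is uniform in the gap}
\begin{theorem}
\label{thm-disc}
In $\tO(n)$ operations one can choose $\cO(\lambda^4)$ nodes in each ball and a
number $\tau=N^{-C}$ such that
\[
J^T(K+\tau I)^{-1}J\approx_\varepsilon R .
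\]
\end{theorem}

The nodes cluster toward the near contacts, like the image sources of~\cite{BBT1}.
The relevant length scales are
\[
\rho(x)=\min\Big\{1,\ \min_{i\ne j}\big(\sqrt{\delta_{ij}}+|x-o_{ij}|\big)\Big\},
\qquad d_i(x)=1-|x-o_i| .
\]
The function $\rho$ is $1$-Lipschitz and at least $\sqrt\delta$. The proof needs two
lemmas. The first obtains analyticity by inserting a translation parameter into the
equation, a device due to Angenent~\cite{Ang}.

\begin{lemma}
\label{lem-cont}
There is an absolute constant $\theta\in(0,1/10]$ with the following property. If
$|U|=1$, then the minimizer $u$ in~\eqref{eq-R} continues from $\mathcal F$ across
$\partial B_i$ to a Stokes flow $\tilde u$ near the shell
$\{x:0\le d_i(x)\le2\theta\rho(x)\}$. On this shell, $\tilde u$ and its first two
derivatives are polynomially bounded.
\end{lemma}

\begin{proof}
It suffices to continue $u$, with a polynomial bound, to the ball of radius
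$c_0\rho(y)$ about each $y\in\partial B_i$. Indeed, if two such balls still meet
after their radii are halved, then the center of the smaller lies in the larger, so
the two continuations agree. The lemma then follows from interior estimates, for
$\theta$ small compared with $c_0$.

Let $r_0\le1/100$ be a constant, to be fixed below. If $\rho(y)\ge r_0$, then $y$ is
at distance at least $cr_0^2$ from the other spheres. The flow $u-r_i$ vanishes on
$\partial B_i$. By analytic boundary regularity~\cite[\S6.7]{Morrey}, a Stokes flow
that vanishes on a unit sphere in a neighborhood of $y$ of fixed size continues to a
smaller ball of fixed size, and is bounded there by a constant times its local $H^1$
norm. This settles the case $\rho(y)\ge r_0$.

Now let $\rho=\rho(y)<r_0$. The constants $c_1,\dots,c_5$ below do not depend on
$r_0$. The minimum defining $\rho$ is attained at a pair $\{i,j\}$ containing $i$,
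because a third sphere stays more than $1/2$ away from the midpoint of so close a
pair. Choose coordinates $(x',x_3)$ with origin $o_{ij}$ in which the gap is
\[
|x_3|<h(x'),\qquad h(x')=\delta_{ij}/2+1-\sqrt{1-x'\cdot x'} .
\]
Then $y=(y',\pm h(y'))$ and $c\rho^2\le h(y')\le\rho^2$. On the complex ball
$|x'-y'|\le4c_1\rho$, the function $h$ is holomorphic and $|h|$ is comparable to
$\rho^2$.

\emph{An analytic lift of the boundary data.} Let $\psi_\pm$ be the polynomial
potentials of the upper and lower sphere. Put
\[
\Psi_1=\psi_-+\zeta(x_3/h)(\psi_+-\psi_-),\qquad \zeta(s)=(2+3s-s^3)/4 .
\]
On both spheres, $\Psi_1$ agrees with $\Psi_0$ to first order. In the gap, replace
$\Psi_0$ by $\Psi_0+\eta(x')(\Psi_1-\Psi_0)$, where $\eta=1$ for $|x'|\le1/8$ and
$\eta=0$ for $|x'|\ge1/4$. The curl $b$ of the resulting potential is admissible
in~\eqref{eq-R}, and $\|b\|$ is polynomially bounded. In the gap near $y$, the field
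$b$ is holomorphic in $x'$ and polynomial in $x_3$. Write $u=b+w$, where $w$ lies in
the subspace $\cH_0$ of fields that vanish on all the balls.

\emph{Analyticity along the gap.} Let
$\mathcal C=\{|x'-y'|<2c_1\rho,\ |x_3|<h\}$. Let $\chi(x')$ be a cutoff at scale
$\rho$ that equals one for $|x'-y'|\le c_1\rho$ and is supported in
$|x'-y'|<2c_1\rho$. For $t\in\bbR^2$ with $|t|\le c_2\rho$, the map
\[
\Phi_t(x)=\Big(x'+t\chi(x'),\ x_3\,\frac{h(x'+t\chi(x'))}{h(x')}\Big)
\]
is a diffeomorphism of $\mathcal C$. We extend it to $\mathcal F$ by the identity.
The formula is holomorphic in $t$, and for complex $|t|\le c_2\rho$ we have
\[
|D^m(\Phi_t-\mathrm{id})|\le C|t|\rho^{-m}\quad\text{on }\mathcal C,\qquad m=1,2 .
\]
Put $\Theta_t=D\Phi_t/\det D\Phi_t$. For real $t$, define the Piola transform $v^t$
of a field $v$ by $v\circ\Phi_t=\Theta_tv^t$. It preserves the condition $\dv v=0$
and maps $\cH_0$ onto itself. Changing variables in the weak form of~\eqref{eq-R}
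gives
\begin{equation}
\label{eq-pull}
\mathcal E_t(w^t,v)=-\mathcal E_t(b^t,v)\qquad\text{for all }v\in\cH_0,
\end{equation}
where
\[
\mathcal E_t(w,v)=\int_{\mathcal F}\big[D(\Theta_tw)(D\Phi_t)^{-1}\big]:
\big[D(\Theta_tv)(D\Phi_t)^{-1}\big]\det D\Phi_t\,dx .
\]
Every $v\in\cH_0$ satisfies $\|v\|_{L^2(\mathcal C)}\le C\rho^2\|v\|$. Hence, on the
complexification of $\cH_0$ and for complex $t$,
\[
|\mathcal E_t(w,v)-\mathcal E_0(w,v)|\le C\,(|t|/\rho)\,\|w\|\,\|v\| .
\]
By the explicit form of $b$, the right side of~\eqref{eq-pull} is a functional of
$v$ that is holomorphic in $t$ and polynomially bounded. If $c_2$ is small, a
Neumann series shows that $t\mapsto w^t\in\cH_0$ is holomorphic and polynomially
bounded for $|t|<c_2\rho$.

Let $f(x',s)=u(x',sh(x'))$ for $|s|<1$. Where $\chi=1$, the function $u\circ\Phi_t$
is $f(x'+t,s)$. Cauchy's estimates therefore bound the $L^2$ norms of
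$\partial_{x'}^\beta f$ and $\partial_{x'}^\beta\partial_sf$ over this region by
$N^C|\beta|!\,(C/\rho)^{|\beta|}$. Sobolev embedding, with two derivatives in $x'$
and one in $s$, gives pointwise bounds of the same form for $\partial_{x'}^\beta f$.
Thus $f(\cdot,s)$ is holomorphic and polynomially bounded for complex
$|x'-y'|<c_3\rho$, uniformly in $s$.

\emph{Analyticity across the gap.} Expand $f$ in Chebyshev polynomials of $x'$ on
the square $y'+[-c_4\rho,c_4\rho]^2$. If $c_4$ is small, the coefficients satisfy
$|f_\beta(s)|\le N^C4^{-|\beta|}$. Interior estimates at the scale $\rho^2$ give
$\|f_\beta\|_{C^6[-1/2,1/2]}\le N^C$. The interpolation inequality
$\|g\|_{C^3}^2\le C\|g\|_{C^0}\|g\|_{C^6}$ now yields
$|f_\beta^{(m)}(0)|\le N^C2^{-|\beta|}$ for $m\le3$. Consequently the functions
\[
g_m(x')=\partial_3^mu(x',0)=h^{-m}\,\partial_s^mf(x',0),\qquad m\le3,
\]
are holomorphic and polynomially bounded on a complex ball of radius $c\rho$ about
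$y'$. Since $u$ is biharmonic, its higher normal derivatives are
\[
g_{2l+m}=l(-\Delta')^{l-1}g_{2+m}-(l-1)(-\Delta')^lg_m,\qquad m=0,1 .
\]
It follows that $|\partial^\beta u(y',0)|\le N^C|\beta|!\,(C/\rho)^{|\beta|}$ for
derivatives in all three variables. The Taylor series at $(y',0)$ thus defines a
polynomially bounded Stokes flow in a ball of radius $c_5\rho$. Since
$|y-(y',0)|\le r_0\rho$, it remains only to choose $r_0\le c_5/2$.
\end{proof}

\begin{lemma}
\label{lem-sample}
Let $\mathcal K_i=\{x:d_i(x)\ge\theta\rho(x)\}$. For each integer $p\ge1$, one can
choose $\cO(\lambda p^3)$ nodes in $B_i$ such that every $w\in\cH$ satisfies
\[
\sup_{\mathcal K_i}|\widehat w_i|\le Cp^3\max_{z}|\widehat w_i(z)|+N^C2^{-p}\|w\| .
\]
\end{lemma}

\begin{proof}
Take a Whitney decomposition of $B_i$ into dyadic cubes whose sides are comparable
to $d_i/C_1$, for a large constant $C_1$. Keep the cubes whose centers satisfy
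$d_i\ge\theta\rho/2$. They cover $\mathcal K_i$ and have sides at least
$c\sqrt\delta$. A kept cube of small side $\ell$ lies within $C\ell$ of one of
$\cO(1)$ midpoints. So $\cO(1)$ cubes are kept at each scale, and $\cO(\lambda)$ in
all. In each of them take the tensor Chebyshev nodes of degree $p$.

We have $\|\widehat w_i\|_{H^1(B_i)}\le C\|w\|$. By interior estimates,
$\widehat w_i$ is holomorphic and bounded by $N^C\|w\|$ on a complex ball of radius
$cd_i$ about the center of each cube. If $C_1$ is large, the interpolation error is
at most $N^C2^{-p}\|w\|$. The Lebesgue constant is at most $Cp^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-disc}]
Let $|U|=1$, let $u$ be the minimizer, and let $w\in\cH$ be smooth with compact
support. Write $\sigma$ for the stress of a Stokes flow and $\nu$ for the normal
pointing away from $o_i$. Integration by parts gives
\[
\langle u,w\rangle=-\sum_i\int_{\partial B_i}\sigma(u)\nu\cdot w\,dS .
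\]
Since $w$ has no flux through $\partial B_i$, we may change the pressure by a
different constant in each term. The shell of Lemma~\ref{lem-cont} is simply
connected, and its inner boundary $\Sigma_i$ is a radial graph with bounded
Lipschitz constant. Thus $v=\tilde u-r_i$ has a single-valued, polynomially bounded
pressure on the shell. As $v$ vanishes on $\partial B_i$, the reciprocal identity
gives
\[
\int_{\partial B_i}\sigma(u)\nu\cdot w\,dS
=\int_{\Sigma_i}\big(\sigma(v)\nu\cdot\widehat w_i-\sigma(\widehat w_i)\nu\cdot v\big)\,dS .
\]
Here the pressure of $\widehat w_i$ is normalized to vanish at $o_i$. Each point on
or inside $\Sigma_i$ is the center of a ball of radius $\theta\sqrt\delta/2$
contained in $\mathcal K_i$. Interior estimates therefore bound the right side by
$N^C\sup_{\mathcal K_i}|\widehat w_i|$. By Lemma~\ref{lem-sample} and density,
\begin{equation}
\label{eq-key}
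|\langle u,w\rangle|\le N^C\big(p^3|\Lambda w|+2^{-p}\|w\|\big)
\qquad\text{for all }w\in\cH .
\end{equation}
Rigid motions are Stokes flows, so $\Lambda u=JU$. The formula for the value of a
regularized least squares problem now gives
\[
U^TJ^T(K+\tau I)^{-1}JU=\min_{w\in\cH}\big(\|u+w\|^2+\tau^{-1}|\Lambda w|^2\big).
\]
Taking $w=0$ shows that this is at most $\|u\|^2=U^TRU$. By~\eqref{eq-key} and
completion of squares, it is at least $U^TRU-N^{C}(\tau p^6+4^{-p})$. In view
of~\eqref{eq-bounds}, it suffices to take $p$ a large multiple of $\lambda$ and
$1/\tau$ a large power of $N$. The neighbors of all the spheres, and hence the nodes,
are found in $\tO(n)$ operations by sorting the centers into unit cells.
\end{proof}

\subsection{A sparse representation}
Let $\gamma_t$ be the heat kernel, with Fourier transform $e^{-t|\xi|^2}$. Define
$K_{\rm far}$ by the double integral in~\eqref{eq-K}, with $G$ replaced by
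$G*\gamma_1$, and put $K_{\rm near}=K-K_{\rm far}$. Both parts are positive
semidefinite, as in the splitting of~\cite{PSE}. We decompose them further into
Gaussians on dyadic scales, as multilevel fast summation methods do~\cite{DMK}.

\begin{lemma}
\label{lem-sparse}
For every fixed $C_0$, one can compute in $\tO(n)$ operations matrices $S$ and
$S_{\rm far}$ with $\tO(1)$ nonzeros per row, and a symmetric block diagonal matrix
$E$ with one block per sphere, such that
\[
\|K-SS^T-E\|\le N^{-C_0},\qquad \|K_{\rm far}-S_{\rm far}S_{\rm far}^T\|\le N^{-C_0}.
\]
All of these matrices have polynomially bounded norms. Each column of $S$ is
supported on the nodes in an associated ball, and no point of $\bbR^3$ lies in more
than $\tO(1)$ of these balls.
\end{lemma}

\begin{proof}
Call an entrywise error negligible if it can be made smaller than any fixed power
of $1/N$ by increasing the constants below. Put
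$\Gamma_t=(\nabla\nabla^T-I\Delta)\gamma_t$, and let $F_t(x)$ be the matrix of the
map $v\mapsto\nabla\gamma_{t/2}(x)\times v$. The symbol of $G$ is
$(|\xi|^2I-\xi\xi^T)/|\xi|^4$. Comparing symbols gives
\[
G=\int_0^\infty t\,\Gamma_t\,dt,\qquad
G*\gamma_1=\int_1^\infty(t-1)\,\Gamma_t\,dt,\qquad
\Gamma_t(x-y)=\int_{\bbR^3}F_t(x-a)F_t(y-a)^T\,da .
\]
For real $x$ and $|\arg t|\le\pi/3$ we have $|\Gamma_t(x)|\le C|t|^{-5/2}$. The range
$t>N^C$ is therefore negligible. The range $t<\delta^2/(C\lambda)$ is negligible when
$|x-y|\ge\delta$. On each of the $\cO(\lambda)$ remaining dyadic intervals use a
Gauss rule of order $C\lambda$, whose weights are positive.

The integrand in $a$ is a quadratic polynomial times a Gaussian of width $\sqrt t$.
By Poisson summation, the trapezoidal rule with spacing $\sqrt{t/(C\lambda)}$ has
negligible error. So does truncating $F_t$ at the radius $\sqrt{C\lambda t}$. Each of
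the two kernels is now a sum of terms $F_t(x-a)F_t(y-a)^T$ with positive weights. Each
term is attached to a ball about $a$, and any point lies in $\cO(\lambda^5)$ of these
balls.

The columns of $S$ are the values $F_t(z-a)$ at the nodes, multiplied by the square
roots of the weights. Zero columns are discarded. By~\eqref{eq-Koff}, $SS^T$ matches
$K$ off the diagonal blocks, and $E$ corrects those blocks using~\eqref{eq-K}. The
columns of $S_{\rm far}$ are formed in the same way from
$\int P(z,y)F_t(y-a)\,dS(y)$, for the spheres that meet the ball about $a$.

It remains to evaluate these surface integrals. By~\eqref{eq-P} they are integrals of
explicit functions of $(y,s)\in\partial B_i\times[0,1]$. Subdivide this domain
dyadically toward $s=1$ and toward the points of the sphere nearest to $z$ and $z'$,
down to the scale $c\sqrt\delta$. On each of the $\tO(1)$ pieces, the integrand is
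holomorphic and polynomially bounded in a complex neighborhood of proportional size.
Gauss rules of order $C\lambda$ thus give negligible error in $\tO(1)$ operations.
\end{proof}

From now on, $C_0$ is so large that $N^{-C_0}\le\varepsilon\tau/4$, and we write
\begin{equation}
\label{eq-A}
A=SS^T+E+\tau I,\qquad \widehat R=J^TA^{-1}J .
\end{equation}
Then $A$ can be applied in $\tO(n)$ operations, and $A\approx_{\varepsilon/4}K+\tau I$.
By Theorem~\ref{thm-disc}, $\widehat R^{-1}\approx_{C\varepsilon}M$.

\section{Symmetric factorization of the mobility matrix}
\label{sec-factor}

\subsection{Configurations with small clusters}
For $0<\gamma\le1$, a \emph{$\gamma$-cluster} is a connected component of the graph
that joins $i$ and $j$ when $\delta_{ij}<\gamma$.

\begin{theorem}
\label{thm-fast}
Suppose that every $\gamma$-cluster has at most $k$ spheres. In
$(k/\gamma)^{\cO(1)}\tO(n)$ operations, a deterministic algorithm constructs a
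representation of a matrix $W$ with $6n$ rows and $\tO(n)$ columns such that
\[
WW^T\approx_\varepsilon M .
\]
Both $W$ and $W^T$ can be applied to a vector within the same bound.
\end{theorem}

The gaps inside a cluster enter this bound only through $\lambda$. Let the columns of
$Z$ be an orthonormal basis of $\ker J^T$, chosen sphere by sphere. They describe node
forces that exert no net force or torque on any sphere. The matrix $K$ has long range,
but the algorithm will only need functions of $K_{\rm near}$ and of $Z^TKZ$. The next
lemma shows that the clusters precondition both. Related estimates underlie the
convergence of the method of reflections for separated particles~\cite{Hofer}.

\begin{lemma}
\label{lem-cluster}
Let $D$ be the block diagonal part of $K+\tau I$, with one block per
$\gamma$-cluster. With $\kappa=Ck^9\gamma^{-4}$,
\begin{gather}
\kappa^{-1}D\preceq K_{\rm near}+\tau I\preceq\kappa D,\label{eq-near}\\
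\kappa^{-1}Z^TDZ\preceq Z^T(K+\tau I)Z\preceq\kappa\,Z^TDZ .\label{eq-free}
\end{gather}
\end{lemma}

\begin{proof}
The terms containing $\tau$ may be ignored, since $\kappa\ge1$. For a vector $\phi$
of node forces, let $\mu(w)=\phi\cdot\Lambda w$. Write $\mu=\sum_\alpha\mu_\alpha$,
with one term per cluster, and let $m_\alpha$ be the norm of $\mu_\alpha$ in $\cH^*$.
The block diagonal part of $K$ has the quadratic form $\sum m_\alpha^2$, while
$\phi^TK\phi=\sup_w\mu(w)^2/\|w\|^2$. On divergence-free fields, the symbol of
$G-G*\gamma_1$ is $(1-e^{-|\xi|^2})/|\xi|^2$. This lies between $1/(1+|\xi|^2)$ and
$2/(1+|\xi|^2)$. Hence $\phi^TK_{\rm near}\phi$ is within a factor of two of
\[
\sup\big\{\mu(w)^2/\|w\|_{H^1(\bbR^3)}^2:\ \dv w=0\big\}.
\]

Let $O_\alpha$ be the ball of radius $3k$ about one center of the cluster $\alpha$. It
contains the $\gamma/2$-neighborhood of the cluster, and each point lies in at most
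$Ck^3$ such balls. A divergence-free field $w\in H^1(O_\alpha)$ equals $\curl\psi$ for
some $\psi$ with $\|\psi\|_{H^2(O_\alpha)}\le Ck^2\|w\|_{H^1(O_\alpha)}$. This is the
standard estimate on the unit ball~\cite{CM}, rescaled. Let $\chi_\alpha$ be a cutoff at
scale $\gamma$ that equals one near the cluster and is supported in its open
$\gamma/2$-neighborhood. Then $T_\alpha w=\curl(\chi_\alpha\psi)$ is divergence free,
equals $w$ on the cluster, and satisfies
\[
\|T_\alpha w\|_{H^1(\bbR^3)}\le\kappa_0\|w\|_{H^1(O_\alpha)},\qquad \kappa_0=C(k/\gamma)^2 .
\]
The fields $T_\alpha w$ for different clusters have disjoint supports.

Since $\mu_\alpha(w)=\mu_\alpha(T_\alpha w)$, we have
\begin{equation}
\label{eq-local}
|\mu_\alpha(w)|\le\kappa_0\,m_\alpha\|w\|_{H^1(O_\alpha)} .
\end{equation}
Summing over $\alpha$ with the Cauchy--Schwarz inequality proves the upper bound
in~\eqref{eq-near}. If $J^T\phi=0$, then each $\mu_\alpha$ annihilates constants. We may
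then subtract from $w$ its mean over $O_\alpha$, and replace the last norm
in~\eqref{eq-local} by $Ck\|\nabla w\|_{L^2(O_\alpha)}$. This proves the upper bound
in~\eqref{eq-free}.

For the lower bounds, let $w_\alpha\in\cH$ represent $\mu_\alpha$. By the H\"older and
Sobolev inequalities, $\|w_\alpha\|_{H^1(O_\alpha)}\le Ckm_\alpha$. The field
$w=\sum T_\alpha w_\alpha$ therefore satisfies
\[
\mu(w)=\sum m_\alpha^2,\qquad \|w\|_{H^1(\bbR^3)}^2\le C\kappa_0^2k^2\sum m_\alpha^2 .
\]
This proves the lower bound in~\eqref{eq-near}. The lower bound in~\eqref{eq-free}
follows from it, because $K\succeq K_{\rm near}$.
\end{proof}

The factor is obtained by generating a random slip velocity with covariance $A$ and
solving a mobility problem with that slip. This principle is taken
from~\cite{Sprinkle,Bao}.

\begin{proof}[Proof of Theorem~\ref{thm-fast}]
Let $D$ now denote the cluster-wise block diagonal part of $A$. Compute the Cholesky
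factorizations $D=D_1D_1^T$ and $Z^TDZ=D_2D_2^T$, and put
\[
H_1=D_1^{-1}(A-S_{\rm far}S_{\rm far}^T)D_1^{-T},\qquad H_2=D_2^{-1}Z^TAZD_2^{-T}.
\]
By Lemmas~\ref{lem-sparse} and~\ref{lem-cluster}, both matrices have their spectra in
$[1/(3\kappa),3\kappa]$. Define
\begin{equation}
\label{eq-W}
Y=(J^TJ)^{-1}J^T\big(I-AZD_2^{-T}H_2^{-1}D_2^{-1}Z^T\big),\qquad
W_0=Y\,\big[\,S_{\rm far}\quad D_1H_1^{1/2}\,\big].
\end{equation}
We have $YJ=I$ and $YAZ=0$. The matrix $\widehat R^{-1}J^TA^{-1}$ has the same two
properties. The ranges of $J$ and $AZ$ are complementary, so
$Y=\widehat R^{-1}J^TA^{-1}$. Consequently
\[
W_0W_0^T=YAY^T=\widehat R^{-1}\approx_{C\varepsilon}M .
\]

To obtain $W$, replace $H_1^{1/2}$ and $H_2^{-1}$ in~\eqref{eq-W} by their binomial
series in $I-H_l/(3\kappa)$, truncated after $\cO(\kappa^2(\lambda+\log\kappa))$ terms.
The truncation errors are below any prescribed power of $1/N$. All the factors
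in~\eqref{eq-W} have polynomially bounded norms, because $A\succeq\tau I/2$ and
$J^TJ\succeq\tau\widehat R/2$. Since $M\succeq c\delta^3I$, we conclude that
$WW^T\approx_{C\varepsilon}M$. The costs are listed in Algorithm~1, and the transpose is
applied by reversing the steps.
\end{proof}

\begin{center}
\textbf{Algorithm 1.} Construction (Steps 1--3) and application (Steps 4--5) of $W$.\\[4pt]
\begin{tabular}{|c|l|c|}
\hline
Step & Computation & Cost\\ \hline
1 & Find the clusters and the nodes; form $J$ and $Z$ & $\tO(n)$\\ \hline
2 & Form $S$, $S_{\rm far}$ and $E$ & $\tO(n)$\\ \hline
3 & Compute $D_1$ and $D_2$, cluster by cluster & $\tO(k^2n)$\\ \hline
4 & For an input $(g_1,g_2)$, compute $v\approx S_{\rm far}g_1+D_1H_1^{1/2}g_2$ & $(k/\gamma)^{\cO(1)}\tO(n)$\\ \hline
5 & Compute $Yv$ approximately & $(k/\gamma)^{\cO(1)}\tO(n)$\\ \hline
\end{tabular}
\end{center}

The hypothesis of Theorem~\ref{thm-fast} is met in equilibrium. The $m$-point
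correlation functions of the grand canonical hard-sphere gas at fugacity $z$ are at most
$z^m$. The same is true with additional nonnegative pair or external
potentials~\cite{Ruelle}.

\begin{corollary}
\label{cor-gibbs}
Fix $z>0$. Let the centers of nonoverlapping unit spheres form a point process in a cube
of volume $v\ge2$, with $m$-point correlation functions at most $z^m$ for all $m$. With
probability $1-\cO(1/v)$, the factor of Theorem~\ref{thm-fast} is constructed and applied
in $\cO(n\log^C(v/\varepsilon))$ operations. The implied constants depend only on $z$.
\end{corollary}

\begin{proof}
For $\gamma\le1$, the shell between the radii $2$ and $2+\gamma$ has volume at most
$36\pi\gamma$. The expected number of gaps below $\delta=v^{-2}$ is therefore
$\cO(z^2/v)$. Summing over labeled spanning trees, the expected number of sets of $m$
spheres that are connected by gaps below $\gamma$ is at most
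\[
\frac{m^{m-2}}{m!}\,z^m\,v\,(36\pi\gamma)^{m-1}\le ezv\,(36\pi ez\gamma)^{m-1}.
\]
Take $\gamma=\min\{1,1/(36\pi e^2z)\}$ and $m=\lceil2\log v\rceil+1$. With probability
$1-\cO(1/v)$, all gaps are at least $v^{-2}$ and all $\gamma$-clusters have fewer than
$m$ spheres. After a translation, $n$ and $L$ are $\cO(v)$, and Theorem~\ref{thm-fast}
applies.
\end{proof}

\subsection{Arbitrary configurations}
Fix $\omega\in(2,3]$ such that two $s\times s$ matrices can be multiplied in
$\cO(s^\omega)$ operations.

\begin{theorem}
\label{thm-all}
For every configuration, a deterministic algorithm using $\tO(n^{2\omega/3})$ operations
computes $\log\det M$ to within $\varepsilon$, together with representations of symmetric
matrices $W,W'\in\bbR^{6n\times6n}$ such that
\[
W^2\approx_\varepsilon M,\qquad \|W'W-I\|\le\varepsilon .
\]
Both matrices can be applied to a vector in $\tO(n^{4/3})$ operations.
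\end{theorem}

We embed $\widehat R$ in a sparse matrix, as was done for hierarchical matrices
in~\cite{CDGLP}, and apply nested dissection. We use the following separator
theorem~\cite{MTTV,EMT}. Given $m$ balls in $\bbR^3$, with no point in more than $q$ of
them, one can find in linear time $\cO(q^{1/3}m^{2/3})$ balls whose removal leaves two
groups of at most $5m/6$ balls, such that no ball of one group meets a ball of the other.
The next lemma is the analysis of Lipton, Rose and Tarjan~\cite{LRT}. We repeat it to
record the dependence on $q$.

\begin{lemma}
\label{lem-nd}
Let the indices of an $m\times m$ matrix correspond to such balls, with nonzero entries
only between balls that meet. Suppose that all principal minors are nonzero. Then a block
triangular factorization, and with it the determinant, can be computed in
$\cO(q^{\omega/3}m^{2\omega/3})$ operations. Each subsequent solve takes
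$\cO(q^{2/3}m^{4/3})$ operations.
\end{lemma}

\begin{proof}
Consider a piece with $m$ indices, of which $b$ are deferred, meaning that they are
eliminated later. Let $s=Cq^{1/3}m^{2/3}$ bound the size of its separator. If $s>m/100$,
eliminate its other indices densely, in time $\cO(s^\omega)$ and storage $\cO(s^2)$.
Otherwise form two children, each consisting of one group and the separator, and defer the
separator in both. Their parameters satisfy
\[
m_l\le0.9m,\qquad m_1+m_2\le1.01m,\qquad b_1+b_2\le b+2s .
\]
After treating the children, eliminate the separator indices that are not deferred in the
piece. This takes time $\cO(s^{\omega-2}(s+b)^2)$ and storage $\cO(s(s+b))$, and no pivoting
is needed. We have $s_l\le0.94s$, and $s_1^a+s_2^a\le0.98s^a$ for $a\ge2$. Induction now
bounds the total time by $C_1s^\omega+C_2s^{\omega-2}b^2$ and the size of the factors by
$C_1s^2+C_2sb$, where first $C_2$ and then $C_1$ are chosen large in terms of $\omega$. At
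the root, $b=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-all}]
For $s\ge0$, consider the symmetric matrix
\[
\mathcal A_s=\begin{bmatrix}-I&S^T&0\\ S&E+\tau I&J\\ 0&J^T&-s^2I\end{bmatrix}.
\]
Its successive block pivots are $-I$, $A$ and $-(\widehat R+s^2I)$. Hence
$\|\mathcal A_s^{-1}\|$ is polynomially bounded, and the last diagonal block of
$\mathcal A_s^{-1}$ is $-(\widehat R+s^2I)^{-1}$. Assign to each index of the first block
its ball from Lemma~\ref{lem-sparse}, and to every other index the ball $B_i$ to which it
belongs. This gives $m=\tO(n)$ balls with overlap $q=\tO(1)$.

For $\eta>0$, every principal minor of $\mathcal A_s+\mathrm i\eta I$ is nonzero, so
Lemma~\ref{lem-nd} applies to this matrix. The real part of its inverse is symmetric and
differs from $\mathcal A_s^{-1}$ by at most $\eta\|\mathcal A_s^{-1}\|^2$. Taking $1/\eta$ a
large power of $N$, we can apply $(\widehat R+s^2I)^{-1}$ with negligible error at the stated
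costs.

Next use the integral representation of the inverse square root (compare~\cite{HHT}),
\[
x^{-1/2}=\frac2\pi\int_{-\infty}^\infty\frac{e^t}{x+e^{2t}}\,dt .
\]
The integrand is holomorphic for $|\operatorname{Im}t|<\pi/2$. The trapezoidal rule with step
$c/\lambda$ on $|t|\le C\lambda$ gives a function $f(x)=\sum_jw_j/(x+s_j^2)$ with
$\cO(\lambda^2)$ terms and relative error at most $\varepsilon$ on the spectrum of
$\widehat R$. Let $W$ and $W'$ be the computed versions of $f(\widehat R)$ and
\[
\widehat Rf(\widehat R)=\sum_jw_j\big(I-s_j^2(\widehat R+s_j^2I)^{-1}\big).
\]

Finally, $\det\widehat R=|\det\mathcal A_0|/|\det\mathcal A'|$, where $\mathcal A'$ consists of
the first two block rows and columns. Both determinants come from Lemma~\ref{lem-nd}, and the
shift $\mathrm i\eta$ changes their absolute values by a negligible relative amount. Running the
construction with tolerance $c\varepsilon/n$ gives $\log\det M$ to within $\varepsilon$.
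\end{proof}

\section{Mobility matrices and sparse linear systems}
\label{sec-hard}
We now show that the restriction to small clusters in Theorem~\ref{thm-fast} reflects a real
obstacle. Kyng and Zhang~\cite{KZ} proved that truss stiffness systems are as hard as general
linear systems, and Augenstein~\cite{Aug} has given a result of this kind for Maxwell's
equations. Our reduction also passes through a truss. Here the truss must be realized by equal,
nonoverlapping spheres that float freely, and we observe only one random displacement.

Fix $a\ge1$. A \emph{sparse system of size $m$} consists of a nonsingular integer matrix $Q$
with $m$ nonzeros and an integer vector $f\ne0$, such that all their entries and $\|Q^{-1}\|$
are at most $m^a$ in absolute value. To solve it is to find $x$ with $|x-Q^{-1}f|\le m^{-a}$.
In this section, constants and exponents may depend on $a$, but not on $\delta$.

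\begin{theorem}
\label{thm-hard}
Given a sparse system of size $m$, one can construct in $\cO((m\log m)^{3/2})$ operations a
configuration of $n=\cO((m\log m)^{3/2})$ unit spheres, with $L=\cO(n)$ and
$\delta=m^{-\cO(1)}$, that has the following property. Let $U$ be one sample of a centered
Gaussian vector whose covariance $M'$ satisfies
\[
n^{-a}M\preceq M'\preceq n^aM .
\]
With probability at least $0.9$, a solution of the system can be read from $U$ in $\cO(m)$
operations.
\end{theorem}

The proof rests on two lemmas. The first is a many-body form of the classical lubrication
estimates~\cite{KK}: squeezing a gap costs $1/\delta$, while shearing it costs only
$\log(1/\delta)$. Call a pair at gap $\delta$ a \emph{contact}. Its \emph{normal velocity} is
$(V_i-V_j)\cdot(o_i-o_j)/|o_i-o_j|$.

\begin{lemma}
\label{lem-lub}
Suppose that every gap either equals $\delta\le1/100$ or is at least $1/2$.
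\begin{enumerate}
\item[(i)] For every $U$, the square of the normal velocity of each contact is at most
$C\delta\,U^TRU$.
\item[(ii)] If all angular velocities and all normal velocities of contacts vanish, then
$U^TRU\le C\log(1/\delta)\,|U|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each contact we use the coordinates from the proof of Lemma~\ref{lem-cont}.

(i) Let $u$ be the minimizer, let $w=u-r_i$, and let $\beta$ be the normal velocity. The field
$w$ vanishes on $B_i$ and equals $r_j-r_i$ on $B_j$. By incompressibility, its flux through the
surface $\{|x'|=s,\ |x_3|<h\}$ is $\pm\pi s^2\beta$. Integrate over $0<s<\sqrt\delta$. The region
$\mathcal C$ swept out has volume $\cO(\delta^2)$ and height $\cO(\delta)$. The Cauchy--Schwarz and
Poincar\'e inequalities give
\[
\delta^{3/2}|\beta|\le C\int_{\mathcal C}|w|\le C\delta^2\|\nabla w\|_{L^2(\mathcal C)}
\le C\delta^2\|u\| .
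\]
In the last step we used $|\Omega_i|\le C\|u\|$.

(ii) Choose a smooth potential $\psi_i$ with $\curl\psi_i=V_i$ that, within distance $1/40$ of
each contact midpoint of $B_i$, equals
\[
x_3\,V_i\times e_3+\tfrac12(V_i\cdot e_3)\,e_3\times x
\]
in the coordinates of that contact. Such a potential is obtained from
$\frac12V_i\times(x-o_i)$ by adding gradients of cut-off quadratic polynomials. Its $C^2$ norm
near $B_i$ is at most $C|V_i|$. Since the normal velocity vanishes,
$\psi_i-\psi_j=x_3(V_i-V_j)\times e_3$ near the contact $\{i,j\}$.

Let $s_i$ be the distance to $B_i$. Take a smooth $\zeta$ with $\zeta(s)=0$ for $s\le1/3$ and
$\zeta(s)+\zeta(1-s)=1$. Take a smooth $\eta$ with $\eta(s)=1$ for $s\le1/20$ and $\eta(s)=0$ for
$s\ge1/10$. Put
\[
\chi_i=\eta(s_i)\prod_{j:\ \delta_{ij}=\delta}\zeta\Big(\frac{s_j}{s_i+s_j}\Big),\qquad
v=\curl\sum_i\chi_i\psi_i .
\]
Then $v$ is admissible in~\eqref{eq-R}. Away from the $1/40$-neighborhoods of the contact
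midpoints, the $\chi_i$ have bounded derivatives. This region and the balls contribute at most
$C|U|^2$ to $\|v\|^2$. In the neighborhood of $o_{ij}$, the potential equals
$\psi_j+\chi_i(\psi_i-\psi_j)$, and $|\nabla^l\chi_i|\le Ch^{-l}$. So
$|\nabla v|\le C(|V_i|+|V_j|)/h$ in the gap. The claim follows from
$\int_{|x'|<1/40}dx'/h\le C\log(1/\delta)$.
\end{proof}

\begin{lemma}
\label{lem-pack}
Given a sparse system of size $m$ and $\delta\le1/100$, one can construct in
$\cO((m\log m)^{3/2})$ operations a configuration as in Lemma~\ref{lem-lub}, with $L=\cO(n)$,
and linear maps $U\mapsto x(U)$ and $U\mapsto t(U)\in\bbR$ that can be evaluated in $\cO(m)$
operations. They have the following properties.
\begin{enumerate}
\item[(i)] If all normal velocities of contacts are at most $\eta$ in absolute value, then
$|Qx(U)-t(U)f|\le m^{\cO(1)}\eta$.
\item[(ii)] There is a vector $U^*$ satisfying the hypotheses of Lemma~\ref{lem-lub}(ii), with
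$t(U^*)=1$ and $|U^*|\le m^{\cO(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textsc{Step 1: elementary equations.} Write the entries of $Q$ and $f$ in binary. By repeated
doubling and addition, the system $Qx-tf=0$ becomes $m'=\cO(m\log m)$ equations of the forms
$y=y'\pm y''$ and $y=0$. Introduce a reference variable $y_0$, and measure all variables relative
to it. Every equation then takes the form
\begin{equation}
\label{eq-gate}
y^{(1)}-y^{(2)}=y^{(3)}-y^{(4)} .
\end{equation}
If these equations hold up to $\eta$, then $|Qx-tf|\le m^{\cO(1)}\eta$. They have an exact solution
of size $m^{\cO(1)}$ with $y_0=0$ and $t=1$.

Form a graph with one vertex for each equation and one for each occurrence of a variable. Join each
occurrence to its equation, and join the occurrences of each variable in a path. The degrees are at
most four. By~\cite{ESW}, a graph with $v$ vertices and degrees at most six can be drawn in
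$\mathbb Z^3$, inside a cube of side $\cO(\sqrt v)$ and in time $\cO(v^{3/2})$, so that its edges are
axis-parallel lattice paths meeting only at common endpoints. Take such a drawing, dilate it by a
large constant, and place it well inside $[0,\ell]^3$, where $\ell=\cO(\sqrt{m'})$.

Let $e_1,e_2,e_3$ be the lattice basis. At each equation vertex $p$, call $p$ and $p'=p+e_1-e_2$
\emph{special}. All other lattice points are \emph{ordinary}. Inside a cube of constant size about
$p$, reroute the four incoming paths so that they are disjoint, avoid $p$ and $p'$, and end at
\[
p-e_1,\qquad p+e_2,\qquad p'+e_1,\qquad p'-e_2
\]
for $y^{(1)},\dots,y^{(4)}$ respectively. There are finitely many cases, and in three dimensions
each can be routed once the dilation is large enough. Each variable now occupies its own lattice
tree of ordinary points.

\textsc{Step 2: a truss.} Realize $e_1,e_2,e_3$ as unit vectors with mutual inner products $1/2$.
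The lattice becomes the face-centered cubic lattice. Its unit vectors are $\pm e_i$ and $e_i-e_j$,
and its other nonzero vectors have length at least $\sqrt2$. The joints of the truss are the
lattice points with
\[
0\le p_1,p_2\le\ell,\qquad 0\le p_1+p_2+p_3\le3\ell .
\]
The level sets of $p_1+p_2+p_3$ are planar triangular lattices, which we call \emph{sheets}. The
vector $\nu=(e_1+e_2+e_3)/2$ is normal to them, and $\nu\cdot e_i=1$. Insert the following bars of
unit length:
\begin{enumerate}
\item[(a)] all bars between ordinary joints of the same sheet;
\item[(b)] all bars between joints of the \emph{column} $p_1,p_2\in\{0,1\}$;
\item[(c)] the edges of the trees;
\item[(d)] for each equation, the bar $pp'$ and the four bars from $p$ and $p'$ to the path ends
listed above.
\end{enumerate}
Given velocities $V_p$ of the joints, the \emph{strain} of a bar $pq$ is $(V_p-V_q)\cdot(p-q)$.

Suppose that all strains are at most $3\eta$ in absolute value. The column is a stack of
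rhombohedra. Each is an octahedron with two tetrahedra attached, and so is infinitesimally rigid.
On each rhombohedron, $V$ is therefore within $C\eta$ of a rigid motion. Consecutive rhombohedra
share a face. Let $r$ be the least squares rigid motion of the first one, and put $\tilde V=V-r$.
Then $|\tilde V|\le\ell^{\cO(1)}\eta$ on the column, and $\tilde V$ has the same strains as $V$.

In each sheet, the special pairs are far from one another and from the boundary. The unit triangles
with ordinary vertices therefore cover all ordinary joints, and are connected through shared edges.
Each triangle is infinitesimally rigid in its plane, and one of them belongs to the column. It
follows that the in-plane component of $\tilde V_p$ is at most $\ell^{\cO(1)}\eta$ at every ordinary
joint.

Put $y(p)=\tilde V_p\cdot e_3$. Up to errors $\ell^{\cO(1)}\eta$, we have
$\tilde V_p\cdot e_i=y(p)$ for all three $i$ at every ordinary joint. The bars (c) then make $y$
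constant on each tree, up to the same errors. The bars (d) give
\[
y^{(1)}-y^{(2)}\simeq\tilde V_p\cdot(e_1-e_2)\simeq\tilde V_{p'}\cdot(e_1-e_2)\simeq y^{(3)}-y^{(4)} .
\]
Read each variable at one fixed joint of its tree, and subtract the reading of $y_0$. This defines
$x$ and $t$. Since~\eqref{eq-gate} holds up to $\ell^{\cO(1)}\eta$, we obtain
$|Qx-tf|\le m^{\cO(1)}\eta$.

Conversely, take the exact solution from Step~1. Set $V_p=y\nu$ on the tree of each variable $y$, and
$V_p=0$ at the other ordinary joints. At each special joint, choose $V_p\cdot e_1$ and $V_p\cdot e_2$
as the bars (d) require, and set $V_p\cdot e_3=0$. All strains vanish, and the reading of $t$ is one.

\textsc{Step 3: a packing.} For each joint $p$, place a sphere at $(2+\delta)\,3p$. For each bar from
$p$ to $p+d$, place another sphere at $(2+\delta)(3p+d)$. Together these form the \emph{star} of $p$.
For $p\ne q$ and $|d|,|d'|\le1$ we have
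\[
|(3p+d)-(3q+d')|\ge3|p-q|-2\ge1 ,
\]
with equality throughout only if $|p-q|=1$ and $d=q-p=-d'$. So the centers are distinct points of a
scaled lattice, and every gap is either $\delta$ or at least $2\sqrt2-2$. Spheres of different stars
are in contact only in the middle of a bar.

Each bar has become a straight chain of four spheres. Let $V_p$ be the velocity of the central sphere
of the star of $p$. The strain of a bar is then the sum of the three normal velocities along its
chain, and (i) follows from Step~2. For (ii), translate each whole star with the velocity $V_p$ of the
strain-free motion. Contacts within a star have no relative velocity, and contacts between stars have
no normal velocity. There are $\cO(\ell^3)$ spheres in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hard}]
Use the configuration of Lemma~\ref{lem-pack}. Under the covariance $M$, the variance of a linear
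functional $g\cdot U$ is
\[
g^TMg=\sup_{U\ne0}\frac{(g\cdot U)^2}{U^TRU}.
\]
By Lemma~\ref{lem-lub}(i), each normal velocity has variance at most $C\delta$. Testing the supremum
with $U^*$ and using Lemma~\ref{lem-lub}(ii), we see that $t(U)$ has variance at least
$m^{-\cO(1)}/\log(1/\delta)$. Passing to $M'$ changes these variances by a factor of at most $n^a$.

There are $\cO(n)$ contacts. By Markov's inequality, with probability at least $0.95$ all normal
velocities are at most $m^{\cO(1)}\sqrt\delta$ in absolute value. With probability at least $0.95$,
$|t(U)|$ is at least $1/20$ of its standard deviation. When both events occur,
Lemma~\ref{lem-pack}(i) gives
\[
\Big|\frac{x(U)}{t(U)}-Q^{-1}f\Big|\le m^{\cO(1)}\sqrt{\delta\log(1/\delta)} .
\]
The exponent does not depend on $\delta$. Taking $1/\delta$ a sufficiently large power of $m$ makes the
right side at most $m^{-a}$.
\end{proof}

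For these configurations $\lambda=\cO(\log m)$, and we obtain the following consequence.

\begin{corollary}
\label{cor-hard}
Let $\alpha\ge1$. Suppose that for every configuration some factor $W$, square or rectangular, with
$WW^T\approx_{1/2}M$ can be constructed and applied once in $\tO(n^\alpha)$ operations. Then sparse
systems of size $m$ can be solved, with probability at least $0.9$, in $m^{3\alpha/2}\log^{\cO(1)}m$
operations. This is subquadratic if $\alpha<4/3$.
\end{corollary}

\begin{remark}
Conjugate gradients on the normal equations solve such systems in $\cO(m^2)$ exact operations, and
Kelner~\cite{Kelner} has matched this bound in bit operations up to logarithmic factors. We know of no
algorithm with an exponent below two. Unless one exists, the bound of Theorem~\ref{thm-fast} for fixed
$\gamma$ cannot be improved to $\tO(nk^\beta)$ with $\beta<1/3$, since $k\le n$.
\end{remark}

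\section{Conclusion}
\label{sec-concl}
For equal spheres in an unbounded fluid, Brownian displacements with exact hydrodynamics can be
generated in nearly linear time when the near contacts form small clusters. With high probability they
do so in equilibrium, at every fixed fugacity. Neither the long range of the interactions nor the
narrowness of individual gaps costs more than logarithmic factors. Extended networks of near contacts
are different, because they can encode general sparse linear systems. Over all configurations, the
exponent for the first displacement is at most $2\omega/3$, and it is at least $4/3$ unless such systems
can be solved in subquadratic time.

These results are operation counts in exact arithmetic. The powers of $\lambda$ and $k/\gamma$ are large
and have not been optimized, and we report no implementation or rounding error analysis. The factor in
Theorem~\ref{thm-fast} is rectangular. It serves for sampling and for applying $M$, but it does not give
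the resistance matrix or the determinant. The lower bound is conditional, uses gaps that shrink
polynomially with $n$, and includes the cost of constructing the factor. It remains open whether a square,
invertible factor can be computed in nearly linear time when the clusters are small, and whether the
exponent $4/3$ can be attained without an assumption on matrix multiplication.

\begin{thebibliography}{99}\small

\bibitem{AOS} S.~Ambikasaran, M.~O'Neil, and K.~R. Singh. Fast symmetric factorization of hierarchical
matrices with applications. arXiv:1405.0223.

\bibitem{Ang} S.~B. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A},
115:91--107, 1990.

\bibitem{Aug} Y.~Augenstein. Maxwell's equations are universal for sparse linear algebra.
arXiv:2610.38913.

\bibitem{Multiblob} F.~Balboa Usabiaga et al. Hydrodynamics of suspensions of passive and active rigid
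particles: a rigid multiblob approach. arXiv:1602.02170.

\bibitem{Bao} Y.~Bao, M.~Rachh, E.~Keaveny, L.~Greengard, and A.~Donev. A fluctuating boundary integral
method for Brownian suspensions. arXiv:1709.01480.

\bibitem{BB} J.~F. Brady and G.~Bossis. Stokesian dynamics. \emph{Annu. Rev. Fluid Mech.}, 20:111--157,
1988.

\bibitem{BBT1} A.~Broms, A.~H. Barnett, and A.-K. Tornberg. Accurate close interactions of Stokes spheres
using lubrication-adapted image systems. arXiv:2407.03343.

\bibitem{BBT2} A.~Broms, A.~H. Barnett, and A.-K. Tornberg. A method of fundamental solutions for
large-scale 3D elastance and mobility problems. arXiv:2409.04215.

\bibitem{BTB} A.~Broms, A.-K. Tornberg, and A.~H. Barnett. Preconditioning for near-contacts in large 2D
Stokes flows: a locally compressed method of fundamental solutions. arXiv:2606.11273.

\bibitem{CDGLP} S.~Chandrasekaran, P.~Dewilde, M.~Gu, W.~Lyons, and T.~Pals. A fast solver for HSS
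representations via sparse matrices. \emph{SIAM J. Matrix Anal. Appl.}, 29:67--81, 2006.

\bibitem{CM} M.~Costabel and A.~McIntosh. On Bogovski\u{\i} and regularized Poincar\'e integral operators
for de Rham complexes on Lipschitz domains. \emph{Math. Z.}, 265:297--320, 2010.

\bibitem{ESW} P.~Eades, A.~Symvonis, and S.~Whitesides. Three-dimensional orthogonal graph drawing
algorithms. \emph{Discrete Appl. Math.}, 103:55--87, 2000.

\bibitem{EMT} D.~Eppstein, G.~L. Miller, and S.-H. Teng. A deterministic linear time algorithm for
geometric separators and its applications. \emph{Fund. Inform.}, 22:309--329, 1995.

\bibitem{PSE} A.~M. Fiore, F.~Balboa Usabiaga, A.~Donev, and J.~W. Swan. Rapid sampling of stochastic
displacements in Brownian dynamics simulations. arXiv:1611.09322.

\bibitem{FSD} A.~M. Fiore and J.~W. Swan. Fast Stokesian dynamics. \emph{J. Fluid Mech.}, 878:544--597,
2019.

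\bibitem{HHT} N.~Hale, N.~J. Higham, and L.~N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related
matrix functions by contour integrals. \emph{SIAM J. Numer. Anal.}, 46:2505--2523, 2008.

\bibitem{Hofer} R.~M. H\"ofer. Convergence of the method of reflections for particle suspensions in Stokes
flows. \emph{J. Differential Equations}, 297:81--109, 2021.

\bibitem{DMK} S.~Jiang and L.~Greengard. A dual-space multilevel kernel-splitting framework for discrete
and continuous convolution. arXiv:2308.00292.

\bibitem{JLH} S.~Jiang, Z.~Liang, and J.~Huang. A fast algorithm for Brownian dynamics simulation with
hydrodynamic interactions. \emph{Math. Comp.}, 82:1631--1645, 2013.

\bibitem{Kelner} J.~A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit
operations. arXiv:2609.38101.

\bibitem{KK} S.~Kim and S.~J. Karrila. \emph{Microhydrodynamics: Principles and Selected Applications}.
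Butterworth--Heinemann, 1991.

\bibitem{KZ} R.~Kyng and P.~Zhang. Hardness results for structured linear systems. arXiv:1705.02944.

\bibitem{LRT} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan. Generalized nested dissection. \emph{SIAM J.
Numer. Anal.}, 16:346--358, 1979.

\bibitem{Mangal} D.~Mangal, A.~Ojha, W.~Liu, R.~G. Larson, and J.~Capecelatro. Fast Stokesian dynamics for
rigid aggregates. arXiv:2607.25161.

\bibitem{MTTV} G.~L. Miller, S.-H. Teng, W.~Thurston, and S.~A. Vavasis. Separators for sphere-packings and
nearest neighbor graphs. \emph{J. ACM}, 44:1--29, 1997.

\bibitem{Morrey} C.~B. Morrey. \emph{Multiple Integrals in the Calculus of Variations}. Springer, 1966.

\bibitem{Ruelle} D.~Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.

\bibitem{Sprinkle} B.~Sprinkle, F.~Balboa Usabiaga, N.~A. Patankar, and A.~Donev. Large scale Brownian
dynamics of confined suspensions of rigid particles. arXiv:1709.02410.

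\end{thebibliography}
\end{document}
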